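# VAE Approximation Error: ELBO and Mixture Encoders

Claude

*Autonomous unpublished manuscript*

## Abstract

A VAE with exponential family encoder and decoder can have a tight ELBO only if its decoder is a generalized linear model. We ask how much nonlinearity becomes possible when the encoder is a mixture of $L$ such distributions. For discrete latents and Gaussian observations, we show that the decoder must be affine on each of at most $L^2$ faces covering the latent space, and that the exponent 2 is optimal. With factorized Bernoulli components, at most $2L-2$ latent bits select the affine piece, which is optimal up to two bits. An ELBO gap of $\varepsilon$ places the decoder within $O(1/\sqrt{\log(1/\varepsilon)})$ of such a piecewise model, and this rate is also optimal. For Gaussian latents, a mixture admits no new decoders for Gaussian observations or for documents of at least $L$ words, and fewer than $L^2$ nonlinear pixels for binary images.

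## 1 Introduction

A variational autoencoder (VAE; Kingma & Welling, 2014) consists of a prior $p(z)$, a decoder $p(x|z)$ and an encoder $q(z|x)$. For a data distribution $p_d$, its training objective is

$$\mathrm{ELBO}=\mathbb E_{p_d}\log p(x)-\mathbb E_{p_d}D_{\rm KL}\big(q(z|x)\,\|\,p(z|x)\big).\tag{1}$$

The second term favours generative models whose posteriors the encoder can represent. Shekhovtsov, Schlesinger & Flach (2022) call such models *consistent*. From a theorem of Arnold & Strauss (1991), they deduce that a consistent exponential family VAE is a harmonium: its decoder is affine in the encoder's sufficient statistics, however deep the networks are. Exact inference in harmoniums is studied further by Sokoloski (2024).

A simple way to leave this setting is to use a mixture as the encoder. The idea goes back to Jaakkola & Jordan (1998), and Kviman et al. (2023) report steady gains in VAEs as components are added. The Arnold–Strauss argument then fails, since the logarithm of a mixture is not linear in its parameters.

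The closest results concern mixture representations of exponential families on finite sets. Montúfar (2013) bounds the required number of components through supports of limiting distributions, and Montúfar & Morton (2015) do so through modes. These bounds do not determine the form of a consistent decoder.

We ask how the consistent set grows with the number $L$ of components. A natural guess is that it consists of mixtures of $L$ harmoniums. This is false: for binary latents almost $L^2$ pieces can occur. We prove that $L^2$ is the limit for Gaussian observations, describe how the pieces are arranged, and find the optimal stability rate. We then treat Gaussian latents, where the consistent set is much more rigid.

## 2 Problem Statement

Fix a class of encoders. A generative model is *consistent* if some encoder in the class satisfies $q(z|x)=p(z|x)$ for all $x,z$. A VAE is *$\varepsilon$-tight* if the expected divergence in (1) is at most $\varepsilon$. Both notions are taken from Shekhovtsov et al. (2022).

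We seek the decoders of consistent and of $\varepsilon$-tight models. The networks are unrestricted. The prior is any strictly positive distribution, so our necessary conditions cover both fixed and learned priors.

## 3 Theoretical Analysis

**Assumption 1 (Mixture VAE).** The decoder and encoder are

$$p(x|z)=h(x)\,e^{\langle\nu(x),f(z)\rangle-A(f(z))},\qquad q(z|x)=h'(z)\sum_{i=1}^L\pi_i(x)\,e^{\langle\psi(z),g_i(x)\rangle-B(g_i(x))}.$$

The statistics $\nu,\psi$ and the positive base measures $h,h'$ are fixed, and $A,B$ are log-partition functions. The maps $f:\mathcal Z\to\mathbb R^n$ and $g_i$, and the mixture weights $\pi_i$, are arbitrary. If $\mathcal Z$ is finite, we also admit limits of components, which we call *saturated*.

We call a function *affine* if it has the form $\langle\eta,\psi(z)\rangle+c$, coordinate-wise for vector functions. For finite $\mathcal Z$, a *face* is a nonempty zero set of a nonnegative affine function. For $\mathcal Z=\{0,1\}^m$ and $\psi(z)=z$, the faces are the subcubes.

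Components and their limits are exactly the distributions proportional to $h'\mathbf 1_Fe^a$, with $F$ a face and $a$ affine (Barndorff-Nielsen, 1978). Put $w(z)=p(z)e^{-A(f(z))}/h'(z)$. By Bayes' rule, consistency means that for every $x$

$$w(z)\,e^{\langle\nu(x),f(z)\rangle}=\sum_i\mathbf 1_{F_i}(z)\,e^{a_i(z)}\quad\text{with at most }L\text{ terms}.\tag{2}$$

The terms may depend on $x$ in any way.

**Characterization of the consistent set.** We begin with finite $\mathcal Z$ and the *Gaussian decoder* $p(x|z)=\mathcal N(f(z),I_n)$, for which $\nu(x)=x$. Any fixed covariance reduces to this case. Let $N(f)$ be the least number of faces that cover $\mathcal Z$ and on each of which $f$ is affine.

**Theorem 1.** *Let $\mathcal Z$ be finite and the decoder Gaussian. If the model is consistent, then $N(f)\le L^2$. Conversely, if $N(f)\le L$, then the model is consistent for some prior.*

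For $L=1$ this recovers the affine decoder of Shekhovtsov et al. The proof (Appendix A.1) sends $x$ to infinity in two opposite directions. One direction expresses a generic projection of $f$ as a maximum of $L$ affine functions, and the other expresses it as a minimum. The faces are the sets where a function of the first family touches one of the second.

**Corollary 1.** *The least number of components for which $f$ is consistent under some prior lies between $\sqrt{N(f)}$ and $N(f)$.*

**Few bits control the nonlinearity.** For factorized Bernoulli components we can also describe the arrangement of the pieces.

**Theorem 2.** *Let $\mathcal Z=\{0,1\}^m$, $\psi(z)=z$ and $h'=1$. Every consistent Gaussian decoder has the following properties.*

*(a) There is a set $G$ of at most $2L-2$ bits such that*
$$f(z)=W(z_G)\,z_{G^c}+u(z_G).$$

*(b) The function $f$ is computed by a decision tree with $\exp(O(\log^3L))$ leaves, which queries single bits and has an affine function at each leaf.*

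*(c) If no encoder component is saturated, then $f(z)=Wz+u(z_J)$ for a set $J$ of at most $2L^2-2$ bits.*

The proof is in Appendix A.2. None of these bounds depends on $m$ or $n$.

Multiplying the indicators of the leaves by the decomposition (2) at $x=0$ gives a description of the joint model with its original prior.

**Corollary 2.** *In the setting of Theorem 2, $p(x,z)$ is a mixture of $\exp(O(\log^3L))$ harmoniums supported on subcubes. Conversely, a mixture of $L$ such harmoniums has posteriors of the form (2).*

**Nearly tight VAEs approach piecewise models slowly.**

**Theorem 3.** *Let $\mathcal Z$ be finite and the decoder Gaussian. Suppose that $\|f(z)\|\le R$, $p(z)\ge\alpha$ and $p_d(x)\ge\alpha e^{-\|x\|^2}$ for some $\alpha>0$. If the VAE is $\varepsilon$-tight with $0<\varepsilon\le1/2$, then some $\tilde f$ with $N(\tilde f)\le L^2$ satisfies*

$$\max_z\|f(z)-\tilde f(z)\|\le\frac{C}{\sqrt{\log(1/\varepsilon)}}.$$

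*The constant $C$ depends only on $\mathcal Z,\psi,h',n,L,R,\alpha$.*

The proof is in Appendix A.3. The condition on $p_d$ holds, for example, for the model's own marginal. For a single component on a discrete space, Shekhovtsov et al. obtain an error of order $\sqrt\varepsilon$. For mixtures, Section 4.3 shows that the logarithmic rate cannot be improved.

**Gaussian latents are more rigid.** Now let $\mathcal Z=\mathbb R^m$ and $h'=1$, and let the components be Gaussian. Then $\psi$ consists of the $z_i$ and $z_i^2$, together with the $z_iz_j$ if covariances are full. The decoder may be any exponential family. Call $\xi\in\mathbb R^n$ *nonlinear* if $\langle\xi,f\rangle$ is not affine in $\psi$.

**Theorem 4.** *Suppose the model is consistent with $L$ Gaussian components.*

*(a) If $\nu(\mathcal X)$ contains $\xi_0+j\xi$ for $j=0,\dots,L$, then $\xi$ is not nonlinear.*

*(b) If $\xi_1,\dots,\xi_r$ are nonlinear and $\nu(\mathcal X)$ contains $\xi_0+\sum_{i\in S}\xi_i$ for every $S\subseteq[r]$, then $r<L^2$.*

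The proof is in Appendix A.4.

### 3.1 Cases Analysis

**Gaussian VAE.** For a Gaussian decoder, Theorem 4(a) applies in every direction. Thus $f$ is affine in $\psi$ for every finite $L$.

Suppose also that the prior is standard normal. A nonzero quadratic part of $f$ would make the posterior decay like $e^{-cs^4}$ along some line, which no Gaussian mixture does. Hence $f$ is affine in $z$ and $p(x)$ is Gaussian.

**Bernoulli decoder.** Take Gaussian latents and conditionally independent binary pixels. By Theorem 4(b), all but at most $L^2-1$ pixel logits are affine in $\psi$. With four components, at most 15 pixels can be exceptions, whatever the image size and the prior.

**Text VAE with Gaussian latents.** Let $x$ be the word counts of a document of length $l\ge L$ under a multinomial decoder. Theorem 4(a), with $\xi_0=le_1$ and $\xi=e_k-e_1$, shows that all logit differences are affine in $\psi$.

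The threshold is exact. Take $l=L-1$, two words with probabilities proportional to $1+2e^z$ and $1+e^z$, and the prior $p(z)\propto e^{-z^2/2}(2+3e^z)^l$. The posterior is proportional to

$$e^{-z^2/2}(1+2e^z)^{x_1}(1+e^z)^{x_2},$$

which is a mixture of $L$ Gaussians. The logit difference is bounded and nonconstant, so it is not affine in $\psi$. Reading the words as pixels gives a consistent model with $L-1$ nonlinear pixels.

## 4 Examples

The following constructions establish the claims of optimality. All use $\mathcal Z=\{0,1\}^m$ and factorized Bernoulli components. In the first two, the prior is uniform and the decoder is $\mathcal N(f(z),1)$.

### 4.1 Quadratically Many Pieces

Let $d\ge2$. Split $m=2d^2$ bits into $2d$ blocks of size $d$, with parities $u_1,\dots,u_d,v_1,\dots,v_d$. Define two sets:

- $U$: the vector $u$ is nonzero, and $v_j=0$ for all $j\ge i$, where $i$ is the position of the first one in $u$.
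- $V$: the vector $v$ is nonzero, and $u_i=0$ for all $i>j$, where $j$ is the position of the first one in $v$.

The sets are disjoint, since a common point could have neither $j\ge i$ nor $i>j$ for its two first positions.

Membership in either set is decided by adaptively reading at most $d+1$ blocks. Hence $U,U^c,V,V^c$ have subcube partitions of total size at most $L=2^{d^2+d+1}$.

Let $f=\mathbf 1_U-\mathbf 1_V$. The posterior is proportional to $e^{xf-f^2/2}$. This function equals $\lambda=e^{x-1/2}$ on $U$, $\mu=e^{-x-1/2}$ on $V$, and $1$ elsewhere. With $\kappa=\min(1,\lambda)$, it can be written as

$$\kappa\mathbf 1_{V^c}+(1-\kappa)\mathbf 1_{U^c}+(\lambda-\kappa)\mathbf 1_U+(\mu-1+\kappa)\mathbf 1_V.$$

All coefficients are nonnegative because $\lambda+\mu\ge2e^{-1/2}>1$. The model is therefore consistent with $L$ components.

There are $2^{2d^2-2d}$ points at which all parities vanish. A subcube containing two of them has two free bits in one block. Starting from one of these points, $f$ is $0$, becomes the same value $\pm1$ after flipping either bit, and is $0$ after flipping both. So $f$ is not affine on that subcube, and

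$$N(f)\ge2^{2d^2-2d}\ge L^2\,2^{-4\sqrt{\log_2L}-2}.$$

The exponent in Theorem 1 is thus optimal, already for data from three Gaussians on the line.

### 4.2 Many Gating Bits and Large Trees

If $f$ takes the values $\pm1$, the posterior is proportional to

$$e^{xf}=e^{-|x|}+2\sinh|x|\cdot\mathbf 1[f=\operatorname{sign}x].\tag{3}$$

Let $L\ge3$, $m=2L-3$ and $f(z)=(-1)^k$, where $k$ is the position of the first one in $z$, or $m+1$ if there is none. Each level set is a disjoint union of $L-1$ subcubes, so (3) gives consistency.

For $i<j$, set $z_{j+1}=1$ if $j<m$, and set all remaining bits except $z_i,z_j$ to zero. Then $f$ depends on $z_j$ when $z_i=0$, but not when $z_i=1$. Hence $G$ must contain $i$ or $j$. It follows that $|G|\ge2L-4$, so Theorem 2(a) is optimal up to two bits.

The bound in Theorem 2(b) cannot be made polynomial. Savický (2002) gives Boolean functions that are constant on the cells of a partition into $s$ subcubes but need decision trees of size superpolynomial in $s$. By (3), they are consistent with $L=s+1$. Allowing affine leaves saves at most a factor of two, since a two-valued affine function on a subcube depends on one bit.

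### 4.3 A Nearly Tight VAE That Is Affine on No Square

Let $L\ge3$, $m=2L-1$ and $|z|=\sum_i z_i$. For $s\ge0$ we have $e^{s|z|^2}=\mathbb E\,Y^{|z|}$, where $\log Y\sim\mathcal N(0,2s)$. Gaussian quadrature matches the moments of $Y$ up to order $2L-1$ using at most $L$ positive nodes and weights. Thus $e^{s|z|^2}$ has the form (2). This is the classical mixture representation of the Curie–Weiss model.

For small $\delta>0$, take the decoder $\mathcal N(\delta|z|^2,1)$, the prior $p(z)\propto\exp(|z|^2+\delta^2|z|^4/2)$, and $p_d(x)=p(x)$. The constants $R,\alpha$ of Theorem 3 can be chosen independently of $\delta$.

The posterior is proportional to $e^{(1+\delta x)|z|^2}$, so the encoder can be exact for $x\ge-1/\delta$. For other $x$, a point mass at the posterior mode has divergence at most $m\log2$. The VAE is therefore $\varepsilon$-tight with

$$\varepsilon=m\,e^{-1/(2\delta^2)}.$$

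Since $L^2<2^{m-1}$, any $\tilde f$ with $N(\tilde f)\le L^2$ is affine on some two-dimensional face. The mixed second difference of $f$ on that face is $2\delta$. Hence $\max|f-\tilde f|\ge\delta/2$, which matches the rate in Theorem 3.

## 5 Conclusions

With discrete latents and Gaussian observations, an encoder with $L$ components permits at most $L^2$ affine pieces. For Bernoulli components, these pieces are selected by at most $2L-2$ bits. With Gaussian latents, new consistent decoders require observations that vary little in the nonlinear directions, such as short documents or a few pixels.

These restrictions are compatible with the practical benefit of mixtures. As Section 4.3 shows, the ELBO gap can be exponentially small in the inverse squared distance to the consistent set. Appendix B discusses the limits of the results.

# Appendix

## A Proofs

### A.1 Proof of Theorem 1

Let $\mathcal T\subseteq\mathbb R^{\mathcal Z}$ be the set of pointwise maxima of $L$ affine functions. Distances are in the maximum norm. The following lemma is the usual tropical passage from sums to maxima (compare Develin et al., 2005).

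**Lemma A.1.** *The set $\mathcal T$ is a finite union of polyhedral cones, and hence closed. If $g>0$ is a sum of at most $L$ terms $\mathbf 1_Fe^a$, then $\operatorname{dist}(\log g,\mathcal T)\le\log(2L)$.*

*Proof.* Fix a map $\iota:\mathcal Z\to[L]$. The tuples of affine functions satisfying $a_{\iota(z)}(z)\ge a_i(z)$ for all $z,i$ form a polyhedral cone. The maximum is a linear function of the tuple on this cone, so its image is a polyhedral cone. The union over $\iota$ is $\mathcal T$.

For the second claim, replace each $\mathbf 1_F$ by $e^{-\lambda u}$, where $u\ge0$ is affine with zero set $F$. For large $\lambda$ we obtain affine functions $c_i$ with $g\le\sum_ie^{c_i}\le2g$. Thus $g/L\le\max_ie^{c_i}\le2g$. ∎

We next reduce to a scalar function. If a subspace $V\subseteq\mathbb R^{\mathcal Z}$ does not contain all coordinates of $f$, then $\{\xi:\langle\xi,f\rangle\in V\}$ is a proper subspace of $\mathbb R^n$. We use finitely many subspaces $V$: the functions affine on a given face and, on the cube, the sums of an affine function and a function of a given set of bits. Choose $\xi$ outside all the resulting proper subspaces. It then suffices to prove the necessary conditions in Theorems 1 and 2 for $\varphi=\langle\xi,f\rangle$.

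Apply Lemma A.1 to (2) at $x=\pm t\xi$, divide by $t$, and let $t\to\infty$. This gives $\varphi\in\mathcal T$ and $-\varphi\in\mathcal T$. Hence there are affine functions with

$$\varphi=\max_{i\le L}a_i=\min_{j\le L}b_j.\tag{4}$$

Each $b_j-a_i$ is affine and nonnegative, so its zero set $F_{ij}$ is a face or is empty. On $F_{ij}$ we have $\varphi=a_i$. Every $z$ belongs to some $F_{ij}$, obtained by choosing a maximizer and a minimizer in (4). Thus $N(f)\le L^2$.

Conversely, let $f$ be affine on each of at most $L$ faces $F_i$ that cover $\mathcal Z$. Take $p(z)\propto h'(z)e^{A(f(z))}\sum_i\mathbf 1_{F_i}(z)$. Then $we^{\langle x,f\rangle}$ is proportional to $\sum_i\mathbf 1_{F_i}e^{\langle x,f\rangle}$, which has the form (2). ∎

### A.2 Proof of Theorem 2

**Part (a).** We adapt the linear autarky argument for minimally unsatisfiable formulas (Kullmann, 2000; see also Aharoni & Linial, 1986). Counting faces would give only $|G|<L^2$. The improvement comes from the small rank of the family $b_j-a_i$.

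Choose an inclusion-minimal set $\Gamma$ of pairs $e=(i,j)$ whose faces cover the cube. Use coordinates $s=2z-1$. The function $d_e=b_j-a_i$ has minimum zero, so

$$d_e(s)=\sum_v\big(|c^e_v|+c^e_vs_v\big)$$

for some vector $c^e$. Its face is given by $s_v=-\operatorname{sign}c^e_v$ on the support of $c^e$.

Let $G$ be the union of these supports. Each slice obtained by fixing $z_G$ lies in one of the faces, so $\varphi$ is affine on it. It remains to bound $|G|$, and we may assume $G\ne\emptyset$.

We claim that no nonzero $y\in\mathbb R^G$ satisfies $\langle y,c^e\rangle\ge0$ for all $e\in\Gamma$. Suppose that one does. Let $\Gamma'$ consist of those $e$ for which $c^e$ vanishes on $\operatorname{supp}y$. This is a proper subset of $\Gamma$, so some point $s$ lies outside all its faces.

Overwrite $s_v$ by $\operatorname{sign}y_v$ on $\operatorname{supp}y$. The point remains outside the faces of $\Gamma'$. For $e\notin\Gamma'$, the nonnegative sum $\sum_vy_vc^e_v$ has a nonzero term, and hence a positive one. At that coordinate $s_v=\operatorname{sign}c^e_v$, so $s\notin F_e$. The point is uncovered, which proves the claim.

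By separation, the cone generated by the $c^e$ is all of $\mathbb R^G$. In particular, for a nonzero $c^{e_0}$, the vector $-c^{e_0}$ is a nonnegative combination of the $c^e$. Adding $d_{e_0}$ to the corresponding combination of the $d_e$ gives a positive constant.

The $d_e$ therefore span all affine functions of $s_G$, a space of dimension $|G|+1$. But differences of $2L$ functions span a space of dimension at most $2L-1$. Hence $|G|\le2L-2$.

**Part (b).** We extend the argument of Ehrenfeucht & Haussler (1989) from constant pieces to affine pieces. Let $N=|\Gamma|\le L^2$ and $\ell=\log_2N$. We may assume $N\ge2$.

At a node with subcube $D$, the *pieces* are the nonempty sets $F_e\cap D$, indexed by $e\in\Gamma$. On each piece, $\varphi$ has a slope in every free coordinate. Two pieces *conflict* if their slopes differ in a coordinate free in both. Restricting $D$ creates no new conflicts.

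Suppose there are $k>0$ conflicting pairs. Since the pieces cover $D$, some piece $C_0$ fixes a set $S\subseteq G$ of at most $\ell$ free coordinates of $D$. If $S$ is empty, $\varphi$ is affine on $D$ and we stop.

Call a piece *touched* if it fixes a coordinate in $S$. An untouched piece meets $C_0$, and it has the same slopes as $C_0$ in its free coordinates outside $S$. So two untouched pieces can conflict only in coordinates of $S$. There are two cases.

1. At least $k/2$ conflicting pairs consist of untouched pieces. Query all of $S$. There are at most $N$ outcomes, and each leaves at most $k/2$ conflicts.
2. More than $k/2$ conflicting pairs contain a touched piece. Each such pair is removed by one of the at most $2\ell$ assignments to a single bit of $S$. Some assignment therefore removes at least $k/(4\ell)$ pairs. Query its bit and mark the branch of that assignment.

Initially $k\le N^2/2$. A path thus has at most $2\ell$ steps of the first kind and $O(\ell^2)$ marked branches. It has at most $|G|\le2L$ steps in total. A path is determined by the outcomes of its steps of the first kind and the positions of its marked branches. The number of leaves is therefore at most

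$$N^{2\ell}(2L+1)^{O(\ell^2)}=\exp(O(\log^3L)).$$

At a leaf without conflicts, subtracting one linear function makes $\varphi$ constant on every piece. Repeat the procedure there, now saying that pieces conflict when their constants differ. Untouched pieces share the constant of $C_0$, so the second case always applies. When no conflicts remain, $\varphi$ is affine on the whole subcube. Multiplying the bounds for the two stages proves (b).

**Part (c).** We need the following consequence of a bound on minimal dependences between product tensors (Lovitz & Petrov, 2023). We include a proof for our case.

**Lemma A.2.** *Suppose $\sum_ie^{c_i}=\sum_je^{c'_j}$ on a cube, with at most $L$ affine exponents on each side. Then the slopes of $c_1$ agree with those of some $c'_j$ in all but at most $2L-2$ coordinates.*

*Proof.* Every linear dependence is a sum of support-minimal dependences whose signs agree with its own (Rockafellar, 1969). Take one that involves $e^{c_1}$. Since the functions are positive, it also involves a term from the right side.

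Let it have $k\le2L$ terms, normalized as $\prod_v\lambda_{av}^{z_v}$ for $a=1,\dots,k$. Put $\Lambda_v=\operatorname{diag}(\lambda_{1v},\dots,\lambda_{kv})$ and

$$K_0=\Big\{y\in\mathbb R^k:\sum_ay_a=0\Big\},\qquad K_v=K_{v-1}\cap\Lambda_v^{-1}K_{v-1}.$$

The last space in this chain is the space of dependences. By minimality, it is a line spanned by a vector of full support.

If $K_v=K_{v-1}$, then $\Lambda_v$ preserves $K_v$. Since the matrices commute, it preserves all later spaces, including the final line. So $\Lambda_v$ is scalar. The dimension drops from $k-1$ to $1$, hence at most $k-2$ of the $\Lambda_v$ are not scalar. ∎

On the slice $z_G=\gamma$, let $\sigma^\gamma$ be the slope vector of $\varphi$ outside $G$. It is the slope vector of some $a_i$ in (4), so it takes at most $L$ values.

Write $w=\sum_je^{r_j}$ using (2) at $x=0$, and let $M$ bound the absolute slopes of the $r_j$. Choose $t>0$ so large that distinct numbers among the $\sigma_v^\gamma$ differ by more than $2M/t$. At $x=t\xi$, equation (2) gives

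$$\sum_ie^{c_i}=\sum_je^{r_j+t\varphi}.$$

Let $\rho$ be the slope vector of $c_1$. Lemma A.2, applied on the slice $\gamma$, shows that $|\rho_v-t\sigma^\gamma_v|\le M$ for all but at most $2L-2$ coordinates $v\notin G$.

Choose one slice for each value of $\sigma^\gamma$, and let $E$ be the union of their exceptional sets. For $v\notin G\cup E$, the choice of $t$ forces $\sigma_v^\gamma$ to be independent of $\gamma$. Thus $J=G\cup E$ has the required property, and

$$|J|\le(L+1)(2L-2)=2L^2-2.\qquad∎$$

### A.3 Proof of Theorem 3

All constants below depend only on the quantities listed in the theorem. Let $\xi$ be a unit vector and $t\ge1$.

The unit ball around $t\xi$ has $p_d$-mass at least $e^{-Ct^2}$. It therefore contains a point $x$ with

$$D_{\rm KL}\big(q(\cdot|x)\,\|\,p(\cdot|x)\big)\le\varepsilon e^{Ct^2}.$$

At this point $p(z|x)\ge e^{-Ct}$ for every $z$. Take $t=c\sqrt{\log(1/\varepsilon)}$ with a sufficiently small constant $c$. If $t<1$, the theorem holds with $\tilde f=0$. Otherwise, Pinsker's inequality gives $|q(z|x)-p(z|x)|\le p(z|x)/2$ for all $z$. Consequently,

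$$\log\frac{q(z|x)}{h'(z)}=t\langle\xi,f(z)\rangle+\mathrm{const}(x)+O(1).$$

By Lemma A.1, $\langle\xi,f\rangle$ is within $C/t$ of $\mathcal T$. Repeating the argument for $-\xi$ shows that it is also within $C/t$ of $-\mathcal T$.

For fixed polyhedral cones $P,Q$, Hoffman's (1952) bound gives

$$\operatorname{dist}(\varphi,P\cap Q)\le C\big(\operatorname{dist}(\varphi,P)+\operatorname{dist}(\varphi,Q)\big).$$

There are finitely many pairs of cones to consider, so $\langle\xi,f\rangle$ is within $C/t$ of $\mathcal T\cap(-\mathcal T)$. By the argument following (4), it is therefore within $C/t$ of a subspace $V_{\mathcal F}$. Here $\mathcal F$ is a cover by at most $L^2$ faces, and $V_{\mathcal F}$ consists of the functions affine on each of them.

Let $H$ be the number of such covers. Fix in advance $nH$ unit vectors, any $n$ of which are linearly independent. Some $n$ of them receive the same cover. Inverting the matrix formed by these vectors shows that every coordinate of $f$ is within $C/t$ of the same $V_{\mathcal F}$. The approximating coordinates define $\tilde f$. ∎

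### A.4 Proof of Theorem 4

The functions $e^{\langle\eta,\psi(z)\rangle}$ for distinct $\eta$ are linearly independent. Indeed, along a generic ray from the origin, finitely many such exponents become distinct polynomials without constant term, and one of them dominates the others.

We may therefore treat finite sums of these functions as formal polynomials. Any finite set of exponents generates a group isomorphic to some $\mathbb Z^k$, so the sums under consideration are Laurent polynomials in $k$ variables.

**Part (a).** Put $g=e^{\langle\xi,f\rangle}$. By (2), each $P_j=we^{\langle\xi_0,f\rangle}g^j$, for $0\le j\le L$, is a nonzero Laurent polynomial with at most $L$ terms.

Suppose $\xi$ is nonlinear. Then $g=P_1/P_0$ is not a constant times a monomial. By unique factorization, some irreducible complex Laurent polynomial $Q$ occurs in $g$ with nonzero exponent. Since $P_L=P_0g^L$, it follows that $Q^L$ divides $P_0$ or $P_L$. Call that polynomial $P=\sum_ec_ey^e$.

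We finish with the argument of Hajós (1953). The nonunit $Q$ has a zero $y_0\in(\mathbb C\setminus\{0\})^k$. Choose $\lambda\in\mathbb R^k$ so that the numbers $\langle\lambda,e\rangle$ are distinct on the support of $P$. Along the curve with coordinates $y_{0,i}e^{s\lambda_i}$, the polynomial $P$ vanishes to order at least $L$ at $s=0$. Hence

$$\sum_ec_ey_0^e\langle\lambda,e\rangle^j=0,\qquad j=0,\dots,L-1.$$

This Vandermonde system has at most $L$ unknowns and forces $P=0$, a contradiction.

**Part (b).** Let $P_S$ be the left side of (2) at $\nu(x)=\xi_0+\sum_{i\in S}\xi_i$. It has at most $L$ terms, all with positive coefficients.

Order the exponents lexicographically, and let $\bar P_S$ be $P_S$ divided by its lowest term. Lowest terms multiply under products. With $g_i=\bar P_{\{i\}}/\bar P_\emptyset$, we therefore have

$$\bar P_S=\bar P_\emptyset\prod_{i\in S}g_i,\qquad\bar P_S\,\bar P_{[r]\setminus S}=\bar P_\emptyset\,\bar P_{[r]}.$$

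Every $\bar P_S$ has constant term $1$ and positive coefficients. The second identity thus places its support inside that of $\bar P_\emptyset\bar P_{[r]}$, which has at most $L^2$ elements. So all the $\bar P_S$ lie in one space of dimension at most $L^2$.

For the lower bound we use the elementary case of the linear Kneser inequality (Hou et al., 2002). Let $V_j=\operatorname{span}\{\bar P_S:S\subseteq[j]\}$, so that $V_j=V_{j-1}+g_jV_{j-1}$.

Suppose $V_j=V_{j-1}$. Then multiplication by $g_j$ preserves a finite-dimensional space containing the positive function $\bar P_\emptyset$. By the Cayley–Hamilton theorem, $g_j$ takes finitely many values. It is continuous on $\mathbb R^m$, hence constant, which contradicts the nonlinearity of $\xi_j$.

Each step therefore increases the dimension, and $r+1\le\dim V_r\le L^2$. ∎

## B Discussion

Theorem 1 uses observations that are unbounded in opposite directions, and it fails for the multinomial decoder with binary latents used in semantic hashing. To see this, take $m=2L-1$ and a uniform prior, and give one word the probability $ce^{|z|^2}<1$. The remaining probability is a strictly positive function on the cube. It is a finite sum of strictly positive products, because the cone they generate has the nonnegative orthant as its closure. Assign one word to each of these products. By Section 4.3, the model is consistent for documents of every length, although its logits need $2^{m-1}=4^{L-1}$ affine pieces.

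Several questions remain open. We have not characterized the case where both pixels and latents are binary. For Gaussian latents, we have shown only that the largest possible number of nonlinear pixels lies between $L-1$ and $L^2-1$. We do not know whether Theorem 2(c) is sharp, or whether Corollary 2 holds with a polynomial number of harmoniums. Finally, Theorem 3 has the optimal dependence on $\varepsilon$, but its constant is not dimension-free.
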